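# Semidefinite relaxation of quadratic integral inequalities, uniformly in the coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether one semidefinite program (SDP) can approximate the entire, usually unbounded, feasible set of a quadratic integral inequality to a prescribed relative accuracy. We prove that it can for the inequality $\int(u'^2+pu^2)\,\mathrm{d}x\ge0$ on a compact interval, where $u$ is scalar and vanishes at one or both endpoints, and $p$ is a polynomial of given degree. The SDP depends on the degree and on the accuracy, but not on the magnitude of $p$. It uses sums of squares with fractional powers of a length scale. The proof is by compactness and gives no explicit bound on the size of the SDP. We also show that if the leading coefficient may depend on $x$, if higher derivatives appear, or if $u$ is vector-valued, there are two-parameter inequalities for which no SDP is accurate even within a constant factor.**

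## I. INTRODUCTION

Energy methods for partial differential equations [1], [2] lead to problems of the form

$$\min_{\boldsymbol\gamma}\ \boldsymbol c^T\boldsymbol\gamma\quad\text{s.t.}\quad\int_{-1}^1(\mathcal D^k\boldsymbol u)^T\boldsymbol F(x;\boldsymbol\gamma)\,\mathcal D^k\boldsymbol u\,\mathrm dx\ge0\quad\forall\boldsymbol u\in H.\tag{1}$$

Here $\mathcal D^k\boldsymbol u$ lists the derivatives of $\boldsymbol u$ up to order $k$, the matrix $\boldsymbol F$ is polynomial in $x$ and affine in $\boldsymbol\gamma$, and $H$ encodes homogeneous boundary conditions. Let $T$ be the feasible set.

Fantuzzi and Wynn [3] used Legendre series to construct inner approximations of $T$ by linear matrix inequalities (LMIs). Their Assumption 1 is that the coefficients of the highest-order terms do not depend on $x$. The method was extended in [4]. Sum-of-squares (SOS) relaxations were developed in [5], and their sharpness was studied in [6]. SDP bounds for the lowest eigenvalue of a given polynomial differential operator appear in [7].

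In these methods, the size needed for a given accuracy is allowed to depend on the coefficients. In applications the coefficients scale with a Reynolds number or a similar parameter, and large values are of most interest. We ask whether this dependence is avoidable. Call a set *SDP-representable* if it is described by finitely many LMIs with slack variables. Given $\varepsilon>0$, and assuming $\boldsymbol0\in T$, is there an SDP-representable set $S$ with

$$(1-\varepsilon)\,T\subset S\subset T\ ?\tag{2}$$

Such an $S$ solves (1) to relative accuracy $\varepsilon$ for every cost vector, however far from the origin the optimizer lies.

We prove that (2) can be achieved for every $\varepsilon$ for the inequality

$$\int_{-1}^1\big(u'^2+p\,u^2\big)\,\mathrm dx\ge0,\tag{3}$$

where $u$ vanishes at one or both endpoints and all coefficients of the polynomial $p$ are decision variables (Theorem 1). This covers every scalar problem (1) with $k=1$, Dirichlet conditions and Assumption 1. If any one of "scalar", "$k=1$" and Assumption 1 is dropped, (2) can fail for every $\varepsilon<1$ (Theorem 2).

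The closest uniform results we know are the estimates of Fefferman and Phong [8]. They determine the lowest eigenvalue for a non-negative polynomial potential up to constants, and we borrow their local length scale (see also [9]). They give neither arbitrary accuracy nor an SDP.

The main difficulty is that a potential well has both a position and a width. Testing (3) on all wells is a non-negativity condition in two variables, and such conditions need not be SDP-representable [10]. We use squares with rational exponents, whose role in SDP-representability was identified by Bodirsky, Kummer and Thom [11]. Our main step shows that one finite set of exponents suffices for all potentials of a given degree.

**Notation.** $\mathcal P_d$ is the space of real polynomials of degree at most $d$. The letters $c$ and $C$ denote positive constants, and $a\asymp b$ means $ca\le b\le Ca$. For a nonzero polynomial $p$, the *local scale* $\lambda(x)$ is the unique $\lambda>0$ with

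$$\lambda^2\max_{|t-x|\le\lambda}|p(t)|=1.\tag{4}$$

If $p\to\infty$ in $\mathcal P_d$, equivalence of norms shows that $\lambda(x)\to0$ uniformly on bounded sets.

## II. MOTIVATING EXAMPLE

The equation $u_t=u_{xx}+[\gamma_2-\gamma_1(1+x)]u$ with $u(\pm1)=0$ is $L^2$-stable exactly when

$$\int_{-1}^1 u'^2+[\gamma_1(1+x)-\gamma_2]u^2\,\mathrm dx\ge0.\tag{5}$$

Let $\beta(t)$ be the largest feasible $\gamma_2$ when $\gamma_1=t\ge1$. For $m\ge1$, $h=t^{-1/(2m+1)}$, and $s=1+x$ or $s=1-x^2$, we have

$$\int_{-1}^1(\partial^mw)^2+t\,s\,w^2\,\mathrm dx\ge c\,t\int_{-1}^1(s+h)w^2\,\mathrm dx.\tag{6}$$

To see this, rescale the inequality $\int_0^1w^2\le C\int_0^1[(\partial^mw)^2+xw^2]$ to the intervals of length $h$ next to the zeros of $s$. Elsewhere $s\ge h$. Inequality (6) and a test function supported in $[-1,-1+h]$ give $\beta(t)\asymp t^{2/3}$.

Three standard types of relaxation miss this growth by an unbounded factor.

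1. With $N$ Legendre modes, the tail condition of [3] forces $\|p\|_\infty=O(N^2)$.
2. The basic SOS certificate is $p+w'\ge w^2$ with $w$ a polynomial. If the degree of $w$ is fixed, then $\|w\|_\infty=O(t^{1/2})$ and $\gamma_2\le w'(-1)=O(t^{1/2})$.
3. No LMI $\boldsymbol A_0+\gamma_1\boldsymbol A_1-\gamma_2\boldsymbol A_2\succeq0$ without slack variables satisfies (2), for any $\varepsilon<1$.

To prove the third claim, note that (2) would give $\boldsymbol A(t):=\boldsymbol A_0+t^3\boldsymbol A_1-ct^2\boldsymbol A_2\succeq0$ for large $t$. Then $\boldsymbol A_1\succeq0$, and $-\boldsymbol A_2\succeq0$ on $\ker\boldsymbol A_1$. If $\boldsymbol v\in\ker\boldsymbol A_1$ and $\boldsymbol v^T\boldsymbol A_2\boldsymbol v=0$, then $|\boldsymbol A(t)\boldsymbol v|^2\le\|\boldsymbol A(t)\|\,\boldsymbol v^T\boldsymbol A(t)\boldsymbol v=O(t^3)$, so $\boldsymbol A_2\boldsymbol v=0$. Finsler's lemma on the orthogonal complement of these vectors gives $C\boldsymbol A_1-\boldsymbol A_2\succeq0$. This implies $\beta(t)\ge t/C$, a contradiction.

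## III. UNIFORM SDP RELAXATIONS

Let $H$ consist of all $u\in H^1(-1,1)$ with $u(\pm1)=0$ (the Dirichlet case), or with $u(1)=0$ (the mixed case). Define

$$\theta(p):=\sup_{u\in H\setminus\{0\}}\frac{-\int pu^2}{\int u'^2},\qquad T_d:=\{p\in\mathcal P_d:\theta(p)\le1\}.\tag{7}$$

Thus $T_d$ is the feasible set of (3).

### A. Localized test functions

A *profile* is a real polynomial $\varphi$ with $\varphi(\pm1)=0$ and $\int_{-1}^1\varphi^2=1$. A *free profile* is defined in the same way, but need not vanish at $-1$. Set

$$I_\varphi:=\int_{-1}^1\varphi'^2\,\mathrm dz,\qquad(\mathcal M_\varphi f)(y,\ell):=\int_{-1}^1f(y+\ell z)\,\varphi(z)^2\,\mathrm dz.\tag{8}$$

**Lemma 1 (Localization):** Given $d$ and $\varepsilon>0$, there are constants $K,\delta>0$, a finite set $\Phi$ of profiles closed under reflection, and a finite set $\Phi'$ of free profiles (empty in the Dirichlet case) with the following property. If $p\in\mathcal P_d$ and $\theta(p)=1+\varepsilon$, there is an interval $[x_0-h,x_0+h]\subset[-1,1]$ such that $P(z):=h^2p(x_0+hz)$ satisfies

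$$\max_{|z|\le1}|P|\le K,\qquad I_\varphi+\int_{-1}^1P\varphi^2\,\mathrm dz\le-3\delta.\tag{9}$$

Here either $\varphi\in\Phi$, or $\varphi\in\Phi'$ and $x_0-h=-1$.

*Proof:* See Appendix I. □

### B. A sum-of-squares certificate

We unfold each endpoint by a change of variables. Put

$$p_\pm(x):=p(\pm x),\qquad W_\pm(y):=4y^2p_\pm(y^2-1).\tag{10}$$

The substitution $\pm x=y^2-1$, $u=\sqrt{2y}\,v$ turns the integral in (3) into $\int v'^2+(\tfrac34y^{-2}+W_\pm)v^2\,\mathrm dy$. So if $p\in T_d$, both even polynomials $W=W_\pm$ satisfy

$$\int v'^2+(y^{-2}+W)v^2\,\mathrm dy\ge0\quad\forall v\in C_c^\infty(\{0<|y|<\sqrt2\}).\tag{11}$$

Let $\boldsymbol m_N$ list the monomials $y^j\ell^a$ with $j\in\mathbb Z$, $a\in\mathbb Z/N!$ and $|j|,|a|\le N$. With $g:=\tfrac43-y^2-8\ell^2$, define

$$\mathcal C_N:=\{\boldsymbol m_N^T\boldsymbol G_0\boldsymbol m_N+g\,\boldsymbol m_N^T\boldsymbol G_1\boldsymbol m_N:\ \boldsymbol G_0,\boldsymbol G_1\succeq0\}.\tag{12}$$

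These cones increase with $N$. Their elements are non-negative where $g\ge0$, $y\ne0$ and $\ell>0$. They are closed, because only $\boldsymbol G_0=\boldsymbol G_1=\boldsymbol0$ represents the zero function.

**Lemma 2 (Certificate):** Fix a degree $D$, a profile $\varphi$ and $\delta>0$. There is $N$ such that every $W\in\mathcal P_D$ satisfying (11) also satisfies

$$(I_\varphi+\delta)\,\ell^{-2}+Ny^{-2}+\mathcal M_\varphi W\in\mathcal C_N.\tag{13}$$

*Proof:* See Appendices II and III. □

### C. The relaxation

Take $K,\delta,\Phi,\Phi'$ from Lemma 1. Take $N$ such that Lemma 2 holds with $D=2d+2$ for all $\varphi\in\Phi$. For a finite set $\mathcal T\subset[1,\infty)$, consider the constraints

$$(I_\varphi+\delta)\,\ell^{-2}+Ny^{-2}+\mathcal M_\varphi W_\pm\in\mathcal C_N,\tag{14a}$$

$$I_\varphi+h^2(\mathcal M_\varphi p_\pm)(\tau h-1,h)\ge0\quad\forall h\in\big[0,\tfrac2{\tau+1}\big].\tag{14b}$$

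We impose them for both signs, all $\varphi\in\Phi$ and all $\tau\in\mathcal T$. We also impose (14b) for $p_+$, $\tau=1$ and all $\varphi\in\Phi'$.

Each constraint (14b) asks a univariate polynomial to be non-negative on an interval, which is an exact SDP constraint by the Markov–Lukács theorem. The set $O$ of all $p\in\mathcal P_d$ satisfying (14) is therefore closed, convex and SDP-representable.

**Theorem 1:** Let $d\in\mathbb N$ and $0<\varepsilon<1$. In both the Dirichlet and the mixed case, $\mathcal T$ can be chosen so that $T_d\subset O\subset(1+\varepsilon)T_d$. Consequently, the SDP-representable set $S=(1+\varepsilon)^{-1}O$ satisfies

$$(1-\varepsilon)\,T_d\subset S\subset T_d.$$

*Proof:* If $p\in T_d$, then (14a) holds by Lemma 2, and (14b) is (3) for a translated and dilated profile. So $T_d\subset O$.

Suppose $O\not\subset(1+\varepsilon)T_d$. Since $O$ is convex and contains $0$, it contains some $p$ with $\theta(p)=1+\varepsilon$. Apply Lemma 1. A free profile would contradict (14b) directly, so $\varphi\in\Phi$. Passing to $p_-$ if necessary, assume $x_0\le0$, and put $\tau=(1+x_0)/h\ge1$.

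At $y=\sqrt{1+x_0}$ and $\ell=y/(2\tau)$, the function in (14a), multiplied by $\ell^2$, equals

$$I_\varphi+\delta+\frac N{4\tau^2}+\int_{-1}^1\Big(1+\frac z{2\tau}\Big)^2P\Big(z+\frac{z^2}{4\tau}\Big)\varphi^2\,\mathrm dz.\tag{15}$$

Also $g\ge0$ at this point if $\tau\ge3$. By (9), there is $\tau_*\ge3$, independent of $p$, such that (15) is negative for $\tau\ge\tau_*$. Hence $\tau<\tau_*$.

Let $\mathcal T$ be a grid on $[1,\tau_*]$ containing $1$, and round $\tau$ down to $\tau'\in\mathcal T$. Constraint (14b) for $\tau'$ and the same $h$ reads $I_\varphi+\int P(z+\tau'-\tau)\varphi^2\ge0$. This contradicts (9) once the grid is fine enough, and the required spacing does not depend on $p$. □

*Remark 1:* The SDP proves (3) whenever the inequality holds with $u'^2$ replaced by $(1-\varepsilon)u'^2$. The only price is a fraction $\varepsilon$ of the dissipation, whatever the depths, widths and positions of the wells of $p$.

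*Remark 2:* The constraints (14) have an explicit form, but their parameters come from compactness arguments. We obtain no bound on the size of the SDP in terms of $d$ and $\varepsilon$.

## IV. EXTENSIONS

**Corollary 1:** Suppose that (1) is scalar, has $k=1$ and Dirichlet conditions, and satisfies Assumption 1. Let $f(\boldsymbol\gamma)$ be the coefficient of $u'^2$, and let $0<\varepsilon<1$. There is an SDP constraint on $\boldsymbol\gamma$ that implies the integral inequality, and is implied by the same inequality with $f$ replaced by $(1-\varepsilon)f$. Its size depends only on $\varepsilon$ and the degree of $\boldsymbol F$.

*Proof:* Integrating the term in $uu'$ by parts gives the integrand $fu'^2+pu^2$, with $f$ and $p$ affine in $\boldsymbol\gamma$. Impose $f\ge0$, which is necessary. In (14), replace $p$ by $(1+\varepsilon)p$ and multiply the terms not involving $p$ by $f$.

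For $f>0$ the claim is Theorem 1. For $f=0$ the constraints describe the recession cone of $O$. By Theorem 1 this is the recession cone of $T_d$, namely the polynomials that are non-negative on $[-1,1]$. □

The three structural hypotheses cannot be removed. Consider the inequalities

$$\int_{-1}^1[1+\gamma_1(1-x^2)]u'^2-\gamma_2u^2\,\mathrm dx\ge0,\tag{16a}$$

$$\int_{-1}^1(\partial^ku)^2+\gamma_1(1-x^2)u'^2-\gamma_2u^2\,\mathrm dx\ge0,\tag{16b}$$

$$\int_{-1}^1u'^2+v'^2+\gamma_1(1+x)v^2-2\gamma_2uv\,\mathrm dx\ge0.\tag{16c}$$

In (16a), $u(\pm1)=0$. In (16b), $k\ge2$ and all derivatives of order less than $k$ vanish at $\pm1$. In (16c), $u(1)=v(1)=0$. The last two inequalities satisfy Assumption 1.

**Theorem 2:** Let $T\subset\mathbb R^2$ be the feasible set of (16a), (16b) or (16c), and let $c>0$. No semialgebraic set $S$, and in particular no SDP-representable set, satisfies $cT\subset S\subset T$.

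*Proof:* Define $\beta(t)$ as in Section II. In Section V we show that $\beta(t)\asymp t/\log t$ for (16a) and (16b), and $\beta(t)\asymp(t/\log t)^{1/2}$ for (16c), as $t\to\infty$.

If $S$ existed, then $\sup\{\gamma_2:(t,\gamma_2)\in S\}$ would be a semialgebraic function of $t$ lying between $c\beta(t/c)$ and $\beta(t)$. But a positive semialgebraic function is asymptotic to a constant times a rational power of $t$, by its Puiseux expansion [12]. □

## V. EXAMPLES

### A. A variable leading coefficient, or higher derivatives

Let $s=1-x^2$ and $h=t^{-1/(2k-1)}$, with $k=1$ for (16a). The terms not involving $\gamma_2$ sum to at least $ct\int(s+h)u'^2$. This is immediate for (16a), and follows from (6) with $w=u'$ for (16b). The Cauchy–Schwarz inequality gives $\|u\|_\infty^2\le C\log t\int(s+h)u'^2$. Hence $\beta(t)\ge ct/\log t$.

Conversely, $u=\log(1+(s/h)^k)$ is admissible and satisfies $|\partial^ju|\le C(s+h)^{-j}$ for $1\le j\le k$. For this $u$ the same terms are $O(t\log t)$, while $\int u^2\asymp\log^2t$. Hence $\beta(t)\le Ct/\log t$.

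### B. A coupled system

For (16c), let $s=1+x$ and $h=t^{-1/3}$. Then

$$\beta(t)^2=\inf_{u,v}\frac{\int u'^2\,\int(v'^2+tsv^2)}{\big(\int uv\big)^2}.$$

Since $(\int uv)^2\le C\|u\|_\infty^2\log t\int(s+h)v^2$, inequality (6) gives $\beta^2\ge ct/\log t$. For $u=1-x$ and $v=(1-x)/(s+h)$, the numerator is $O(t\log t)$ and $\int uv\asymp\log t$. This gives the matching upper bound.

## VI. CONCLUSION

For the scalar inequality (3), one SDP captures the whole feasible set to any prescribed relative accuracy. Growth with the coefficients is therefore a feature of particular relaxations. For the inequalities (16), logarithmic corrections make such growth unavoidable for every SDP method.

Two questions remain open. One is to bound the size of the SDP in Theorem 1. The other is whether that theorem holds for $\int(\partial^ku)^2+pu^2$ with $k\ge2$, where only the undifferentiated term carries parameters.

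## APPENDIX I
## PROOF OF LEMMA 1

Call an interval of half-length $h$ *$K$-good* if $h^2|p|\le K$ on it and it supports a nonzero $u\in H$ with $\int(1+\varepsilon/2)u'^2+pu^2\le0$. We first show that, for some $K$, every $p\in\mathcal P_d$ with $\theta(p)=1+\varepsilon$ has a $K$-good interval.

Otherwise, choose such polynomials $p_n$ with no $n$-good interval. Then $p_n\to\infty$, since $[-1,1]$ is not $n$-good. The supremum in (7) is attained by some $u_n\ge0$, which solves $(1+\varepsilon)u_n''=p_nu_n$ and has zero derivative at a free endpoint. Normalize its maximum to be $u_n(x_n)=1$. Then $u_n'(x_n)=0$.

Rescale by $x=x_n+\lambda_nX$, where $\lambda_n\to0$ is the local scale of $p_n$ at $x_n$. Along a subsequence, $\lambda_n^2p_n$ converges to a nonzero polynomial $P$, and the domains converge to a line or half-line $\Omega$. The functions $u_n$ converge locally in $C^1$ to a solution of $(1+\varepsilon)U''=PU$. It satisfies $U(0)=1$, $0\le U\le1$ on $\Omega$, and the boundary condition at any finite end of $\Omega$.

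At an infinite end of $\Omega$ we must have $P\ge c>0$ eventually, because otherwise $U$ would change sign. So $U$ and $U'$ decay exponentially there, and $\int_\Omega(1+\varepsilon)U'^2+PU^2=0$. With $\varepsilon/2$ in place of $\varepsilon$ the integral is negative. It stays negative after a suitable cutoff near infinity and near a Dirichlet end. Scaling back gives good intervals with bounded $K$, a contradiction.

After rescaling a good interval to $[-1,1]$, the potential lies in the compact set $\{P\in\mathcal P_d:\|P\|_\infty\le K,\ \theta(P)\ge1+\varepsilon/2\}$. Here $\theta$ refers to the mixed case if the interval contains a free endpoint, and to the Dirichlet case otherwise. By density of polynomials, each such $P$ has a profile (or free profile) with $I_\varphi+\int P\varphi^2<0$. This condition is open in $P$. Compactness gives finite sets $\Phi,\Phi'$ and a uniform $\delta$. Finally, add the reflected profiles to $\Phi$. □

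## APPENDIX II
## PROOF OF LEMMA 2

We argue by contradiction, starting from functionals that separate the function in (13) from $\mathcal C_N$. In the limit, each well of $W$ gives a subspace of a Hilbert space. These subspaces are orthogonal, and on each of them the functional obeys the inequality for that well. Bessel's inequality then gives the contradiction.

### A. Separating functionals

Drop the subscript $\varphi$. Suppose that for each $N$ some $W\in\mathcal P_D$ satisfies (11) but not (13). Since $\mathcal C_N$ is closed, there is a real linear functional $E$ on the span of $\{y^j\ell^a:j\in\mathbb Z,\ a\in\mathbb Q\}$ such that $E\ge0$ on $\mathcal C_N$ and

$$E\big[(I+\delta)\ell^{-2}+Ny^{-2}+\mathcal MW\big]<0.\tag{17}$$

We suppress the index $N$. Limits, and inequalities "for large $N$", are taken along a fixed free ultrafilter. Thus every sequence has a limit, possibly infinite. Constants do not depend on $N$, and exponents of $\ell$ are rational.

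Each expression below involves a finite set of monomials independent of $N$. For large $N$, therefore,

$$\langle b,b'\rangle:=E[\bar b\,b'],\qquad\|b\|^2:=\langle b,b\rangle$$

is a positive semidefinite Hermitian form on the complex expressions under consideration.

For real $w$, the Cauchy–Schwarz inequality gives $\|wb\|^2\le\|b\|\,\|w^2b\|$. Hence

$$\|w^jb\|\le\|b\|^{1-j/n}\|w^nb\|^{j/n},\qquad0\le j\le n.\tag{18}$$

We call this *interpolation*. It applies in particular when $w$ is a power of $\ell$.

Let $J=\{y:y^2\le3/2\}$. For $|z|\le1$, the expression $\tfrac32-(y+\ell z)^2-\tfrac98g$ is a positive semidefinite quadratic form in $(y,\ell)$. The Markov–Lukács theorem then shows, for polynomials $f$ of bounded degree, that

$$f\ge0\text{ on }J\quad\Longrightarrow\quad\mathcal Mf\in\mathcal C_N.\tag{19}$$

Also $\tfrac43y^{-2}-1=y^{-2}(g+8\ell^2)\in\mathcal C_N$. These two facts contradict (17) if $W$ is bounded. So $W\to\infty$.

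### B. Wells

A *point* is a real sequence $x$ with limit in $J$. An estimate holds uniformly on $J$ if it holds at every point.

Let $\lambda(x)\to0$ be the local scale of $W$, and let

$$P_x(X):=\lim\lambda(x)^2\,W(x+\lambda(x)X),\qquad Y_x:=\lim x/\lambda(x).$$

Then $P_x$ is a nonzero polynomial. By (11),

$$\int v'^2+\big[P_x+(X+Y_x)^{-2}\big]v^2\,\mathrm dX\ge0\quad\forall v\in C_c^\infty(\mathbb R\setminus\{-Y_x\}),\tag{20}$$

where the singular term is absent if $Y_x$ is infinite. So $P_x$ cannot be negative near $\pm\infty$. Either $P_x=1$, or it has positive even degree and a positive leading coefficient.

If $|x-x'|=O(\lambda(x))$, then $\lambda(x')\asymp\lambda(x)$ and $P_{x'}$ is an affine rescaling of $P_x$. This defines an equivalence relation on points. A class with $P_x\ne1$ is a *well*.

For each well $w$ fix a representative $x_w$, with associated $\lambda_w$, $Y_w$ and $P_w$. Let $2n_w$ be the degree of $P_w$, and put

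$$X_w=(y-x_w)/\lambda_w,\qquad L_w=\ell/\lambda_w.$$

By Hurwitz's theorem, exactly $2n_w$ roots of $W$ lie within $O(\lambda_w)$ of $x_w$. Distinct wells have disjoint sets of such roots, so there are finitely many wells.

Choose a constant $A_w>0$ such that $P_w+A_w>0$ on $\mathbb R$. Write $P_w+A_w=|Q_w|^2$, where $Q_w$ has all its roots in the open lower half-plane.

**Lemma 3 (Majorant):** There is a polynomial $q=s\,q_0$ of bounded degree with the following properties.

1. The factor $s$ is a fixed polynomial, positive on $J$. The roots of $q_0$ lie in the open lower half-plane and have limits in $J$.
2. At each point $x$, $\lambda(x)q(x+\lambda(x)X)$ converges to a polynomial without real zeros.
3. For a suitable phase of $Q_w$, we have $q=Q_w(X_w)\chi_w$, where $\chi_w$ is a polynomial and $\lambda_w\chi_w(x_w+\lambda_wX)\to1$.
4. On $J$, we have $|W|\le C|q|^2$ and

$$W\ge(1-o(1))|q|^2-\sum_wA_w|\chi_w|^2.\tag{21}$$

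*Proof:* For each well, replace its $2n_w$ roots of $W$ by the roots of $(P_w+A_w)(X_w)$. Call the resulting polynomial $V$. The replacement at $w$ multiplies $W$ by a factor that tends to $1$ where $|X_w|\to\infty$. So the rescaled limit of $V$ is $P_w+A_w$ at $x_w$, and is $1$ at points outside all wells. In particular, no real root of $V$ has its limit in $J$.

Write $V=r|q_0|^2$, where $q_0$ collects the roots in the lower half-plane with limits in $J$, and $\max_Jr=1$. By Hurwitz's theorem, $r_\infty=\lim r$ is positive on $J$.

Choose a polynomial $s$ with $0<s\le\sqrt{r_\infty}$ on $J$ and equality at the numbers $\lim x_w$. To do so, write $\sqrt{r_\infty}=s_0+\pi_0^2s_1$, where $\pi_0$ has simple roots at those numbers and $s_0$ is the Hermite interpolant. Then approximate the continuous function $s_1$ from below by a polynomial.

At every point, $V/|q|^2$ has a finite limit that is at least $1$, and the limit equals $1$ in the wells. This gives 1) and 2). The limit in 3) has modulus one on $\mathbb R$, so it is a constant, which we absorb into $Q_w$. Finally,

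$$|\chi_w|\le C(1+|X_w|)^{-n_w}|q|,\tag{22}$$

and 4) follows by checking it at each point, inside or outside the wells. □

By (17), (19) and Lemma 3, $E[\mathcal M|q|^2]>0$. Rescale $E$ so that the first relation below holds. The second then follows from (17):

$$\|\ell^{-1}\|^2+E[\mathcal M|q|^2]=1,\qquad\|y^{-1}\|^2=O(1/N).\tag{23}$$

### C. Estimates

**Lemma 4 (Division):** Let $f=f_1f_2$ be a complex polynomial of bounded degree with $|f|\le\kappa|q|$ on $J$. If $f_1$ is monic of degree $r$, then $\|\ell^rf_2(y+\ell z)\|\le C\kappa$ for $|z|\le1$.

*Proof:* By (19) and (23), $E[\mathcal M|f|^2]\le\kappa^2$. Now $\mathcal M|f|^2$ is a fixed positive definite form in the coefficients of $z\mapsto f(y+\ell z)$. These coefficients therefore have norm $O(\kappa)$.

We remove the linear factors of $f_1$ one at a time. Let $\xi=y-\zeta$, and suppose that the coefficients $c_j=\xi b_j+\ell b_{j-1}$ of $(\xi+\ell z)\sum_{j=0}^mb_jz^j$ have norm at most $1$. It suffices to bound $\alpha_j:=\|\ell b_j\|$. Since $\|\bar\xi b_j\|=\|\xi b_j\|\le1+\alpha_{j-1}$,

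$$\alpha_j^2=\langle\ell b_j,c_{j+1}\rangle-\langle\bar\xi b_j,\ell b_{j+1}\rangle\le\alpha_j+(1+\alpha_{j-1})\alpha_{j+1}.$$

Thus $(1+\alpha_j)^2\le9(1+\alpha_{j-1})(1+\alpha_{j+1})$, and $\alpha_{-1}=\alpha_{m+1}=0$. The sequence $\log(1+\alpha_j)+j^2\log3$ is convex and bounded at both ends, so it is bounded above. □

When one well is under discussion we omit the subscript $w$.

**Lemma 5 (Decoupling):** Let $|z|\le1$.

1. $\|L^aX^j\chi\|=O(1)$ if $a,j\ge0$ and $a+j\le n$.
2. $\|\chi(y+\ell z)-\chi(y)\|\to0$, uniformly in $z$.
3. $\langle L^aX^j\chi,\ q(y+\ell z)-Q(X+Lz)\chi\rangle\to0$ if $0\le a<1$ and $0\le j<n$.
4. $\langle L^aX^j\chi,\ L'^{a'}X'^{j'}\chi'\rangle\to0$ if primes refer to a different well, $0\le a,a'<1$, $0\le j<n$ and $0\le j'<n'$.

*Proof:* Apply Lemma 4 to the polynomials $X^j\chi$, $j\le n$, using (22). It shows that $f(X,L)\chi(y+\ell z)$ has bounded norm for every fixed polynomial $f$ of degree at most $n$. Interpolation gives 1).

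For a set $\mathcal I$ of roots $\zeta_i$ of $\chi$, let $\chi_{\mathcal I}=\chi/\prod_{i\in\mathcal I}(y-\zeta_i)$. The difference in 2) is $\Delta=\sum_{\mathcal I\ne\emptyset}(\ell z)^{|\mathcal I|}\chi_{\mathcal I}$. For $i\in\mathcal I$,

$$\frac{\zeta_i-x_w}{\lambda}\,\ell^{|\mathcal I|}\chi_{\mathcal I}=\ell^{|\mathcal I|}X\chi_{\mathcal I}-\ell^{|\mathcal I|}\lambda^{-1}\chi_{\mathcal I\setminus i}.$$

Both terms on the right are bounded, by Lemma 4 for $X\chi$. By part 3) of Lemma 3, $|\zeta_i-x_w|/\lambda\to\infty$. This proves 2).

For 3), write $Q(X)=(X-Z)Q_1(X)$ and $b=Q_1(X+Lz)\Delta$. Interpolation gives $\|b\|\to0$. Since $\|Lb\|=O(1)$, also $\|L^ab\|\to0$. The inner product in 3) equals $\langle(X+Lz-\bar Z)X^j\chi,\ L^ab\rangle$, so it tends to zero.

For 4), let $Z'$ be a root of the polynomial $Q$ of the second well. Then $b=X^j\chi/(X'-Z')$ is a polynomial, and

$$(1+|X|)(1+|X'|)\,|b|\le C|q|.$$

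Since $|X|+|X'|\to\infty$ uniformly, Lemma 4 gives $\|b\|\to0$. It also shows that $Lb$, $L'b$ and $LL'b$ are bounded. Interpolating twice gives $\|L^aL'^{a'}b\|\to0$. The inner product in 4) equals $\langle L^aL'^{a'}b,\ (X'-\bar Z')X'^{j'}\chi'\rangle$, so it tends to zero. □

The next lemma connects each well to the term $\ell^{-2}$, which all the wells share.

**Lemma 6 (Negative powers):** For each well there are $\alpha\in(0,1)$ and a real polynomial $B$ of bounded degree such that $XB=O(|q|)$ and $B-\chi=o(|q|)$ on $J$, and

$$E[L^{-a}B^2]-\langle L^{1-a}B,\ell^{-1}\rangle\to0,\qquad0\le a\le\alpha.\tag{24}$$

*Proof:* See Appendix III. □

By Lemma 4 and interpolation, $XB$ and $LB$ are bounded, and $\|L^a(B-\chi)\|\to0$ for $0\le a<1$.

### D. The inequality for one well

From now on $\langle\cdot,\cdot\rangle$ denotes the limit of the inner products. Completing the space of bounded sequences modulo null sequences gives a Hilbert space $\mathcal H$.

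Let $\mathcal H_w$ be the closed span of the vectors $L^aX^j\chi$ with $0<a<1$ and $0\le j<n$. Let $\Pi_w$ be the orthogonal projection onto it. By Lemma 5, these subspaces are mutually orthogonal. We claim that

$$I\,\|\Pi_w\ell^{-1}\|^2+\int_{-1}^1\|\Pi_w\,q(y+\ell z)\|^2\varphi^2\,\mathrm dz\ge A_w\|\chi_w\|^2.\tag{25}$$

Setting $a=0$ in (24) gives

$$\|\chi\|^2=\lim E[B/\lambda]=\langle LB,\ell^{-1}\rangle.\tag{26}$$

If $Y_w$ is finite, then $B/\lambda=y^{-1}(X+x_w/\lambda)B$ is the product of a null and a bounded sequence, by (23). So $\|\chi\|=0$ and (25) is trivial.

Assume now that $Y_w$ is infinite. Then (20) gives

$$IL^{-2}+\int_{-1}^1|Q(X+Lz)|^2\varphi^2\,\mathrm dz\ge A\qquad\forall X\in\mathbb R,\ L>0.\tag{27}$$

We use two classical facts.

- *Bernstein–Widder theorem* [13]. Let $f$ be continuous on an open interval, with all matrices $[f((a_i+a_j)/2)]$ positive semidefinite. Then $f(a)=\int L^a\,\mathrm dm(L)$ for a positive measure $m$ on $(0,\infty)$.
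- *Uniqueness.* A complex measure is determined by such a transform on any open interval of absolute convergence.

Our functions are defined and convex on the rationals of an open interval, so they extend continuously.

Apply the theorem to $a\mapsto\|L^{a/2}f(X)\chi\|^2$ on $(0,2)$, for real polynomials $f$ of degree less than $n$. Polarizing and using uniqueness, we obtain a measure $\nu$ and real densities $h_0,\dots,h_{2n-2}$. They satisfy $\boldsymbol H(L):=[h_{i+j}(L)]_{0\le i,j<n}\succeq0$ almost everywhere, and

$$\langle L^aX^i\chi,L^{a'}X^j\chi\rangle=\int L^{a+a'}h_{i+j}\,\mathrm d\nu,\qquad0<a,a'<1.$$

So $L^aX^j\chi\mapsto L^a\boldsymbol e_j$ embeds $\mathcal H_w$ isometrically in $L^2(\boldsymbol H\,\mathrm d\nu)$, where $\boldsymbol e_0,\dots,\boldsymbol e_{n-1}$ are the coordinate vectors. Let $\hat b$ be the image of $\Pi_wb$. Then

$$\langle L^aX^j\chi,b\rangle=\int L^a(\boldsymbol H\hat b)_j\,\mathrm d\nu,\qquad0<a<1,\quad j<n.\tag{28}$$

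*The potential term.* Take $b=L^rX^i\chi$ with $i<n$ and $0\le r\le n-i$. The left side of (28) depends on $a$ and $r$ only through $a+r$. By uniqueness, $L^{-r}\boldsymbol H\hat b$ is the same for any two values of $r$ less than $1$ apart. Starting from $0<r<1$, we conclude that $\hat b=L^r\boldsymbol e_i$ for all these $r$.

Next take $b=X^n\chi$ and write $\boldsymbol e_n(L):=\hat b(L)$. Moving one factor $X$ across the inner product in (28) shows that $(\boldsymbol H\boldsymbol e_n)_j=h_{j+n}$ for $j\le n-2$. The entry with $j=n-1$ is real, because $E$ is real.

The Gram matrix of $\boldsymbol e_0,\dots,\boldsymbol e_n$ with respect to $\boldsymbol H(L)$ is therefore a real positive semidefinite Hankel matrix. It defines a functional $\Lambda_L$ on polynomials in $X$ of degree at most $2n$, with $\Lambda_L[1]=h_0$. Non-negative univariate polynomials are sums of squares, so $\Lambda_L$ is non-negative on them. By part 3) of Lemma 5,

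$$\|\Pi_w\,q(y+\ell z)\|^2=\int\Lambda_L\big[|Q(X+Lz)|^2\big]\,\mathrm d\nu.\tag{29}$$

*The derivative term.* By (24), $a\mapsto\lim E[L^aB^2]$ is finite on $(-\alpha,2)$, and the Bernstein–Widder theorem applies to it. On $[0,2)$ it equals $\|L^{a/2}\chi\|^2$. Its measure is therefore $h_0\,\mathrm d\nu$, and

$$\|\chi\|^2=\int h_0\,\mathrm d\nu,\qquad\langle L^{1-a}\chi,\ell^{-1}\rangle=\int L^{-a}h_0\,\mathrm d\nu\quad(0<a<\alpha).$$

Comparing with (28) for $b=\ell^{-1}$ gives $(\boldsymbol H\hat b)_0=h_0/L$. The Cauchy–Schwarz inequality for $\boldsymbol H(L)$ then yields

$$\|\Pi_w\ell^{-1}\|^2\ge\int L^{-2}h_0\,\mathrm d\nu.\tag{30}$$

Apply $\Lambda_L$ to (27) and integrate with respect to $\nu$. With (29) and (30), this proves (25).

### E. Conclusion of the proof

Sum (25) over the wells. Bessel's inequality gives

$$I\|\ell^{-1}\|^2+\lim E[\mathcal M|q|^2]\ge\sum_wA_w\|\chi_w\|^2.$$

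By (19), (21) and part 2) of Lemma 5,

$$\lim E[\mathcal MW]\ge\lim E[\mathcal M|q|^2]-\sum_wA_w\|\chi_w\|^2.\tag{31}$$

Hence $\lim E[I\ell^{-2}+\mathcal MW]\ge0$. Since $\delta>0$, (17) forces $\|\ell^{-1}\|=0$. Then every $\|\chi_w\|$ vanishes, by (26). Now (23) and (31) give $\lim E[\mathcal MW]\ge1$, contradicting (17). □

## APPENDIX III
## PROOF OF LEMMA 6

Here norms are again taken at finite $N$. The roots of $q_0$ may cluster on several unrelated scales. We first bound negative powers of $\ell$ with a large loss, and then remove the loss one scale at a time.

### A. Real nodes

Let $\zeta_i=\xi_i-\mathrm i\eta_i$, $i=1,\dots,m$, be the roots of $q_0$, ordered by increasing $\eta_i$. Choose successively $y_i\in[\xi_i-\eta_i,\xi_i+\eta_i]$ with $|y_i-y_j|\ge\eta_i/m$ for $j<i$.

Let $\omega$ be a real polynomial with roots $y_i$ whose leading coefficient has the same modulus as that of $q_0$. Put

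$$\mu_i=|\omega'(y_i)|^{-1/2},\qquad U_i=\frac{\mu_i\,\omega}{y-y_i},\qquad L_i=\frac{\ell}{\mu_i}.$$

For real $y$ we have $|y-y_j|\le2|y-\zeta_j|$, and $|y_i-y_j|\asymp|y_i-\zeta_j|$ for $j\ne i$. Thus $|\omega'(y_i)|\asymp|q_0(y_i)|/\eta_i$. Part 2) of Lemma 3 gives $|q_0(y_i)|\asymp1/\lambda(y_i)$ and $\lambda(y_i)\le C\eta_i$. Consequently $\mu_i\asymp\sqrt{\lambda(y_i)\eta_i}\le C\eta_i$, and on $J$

$$|\omega|\le C|q|,\qquad|U_i|\le\frac{C\mu_i|q|}{|y-\zeta_i|}\le C|q|.\tag{32}$$

By Lemma 4, $\omega$, $U_i$ and $L_iU_i$ have bounded norms. Define

$$M(a):=\max_i\|L_i^{-a}U_i\|.$$

Our aim is to show that $M(a)$ is bounded for some $a>0$.

For a polynomial $b$ of degree less than $m$, Lagrange interpolation reads

$$b=\sum_j\pm\,\mu_j\,b(y_j)\,U_j.\tag{33}$$

Let $\rho_{ij}=|y_i-y_j|/\mu_i$. For $j\ne i$,

$$\rho_{ij}\ge c,\qquad\mu_j/\mu_i\le C\rho_{ij},\qquad\mu_i/\mu_j\le(1+C\rho_{ij})^m.\tag{34}$$

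The first two bounds follow from $\mu_i,\mu_j\le C|y_i-y_j|$. The third follows by comparing the products $\omega'(y_i)$ and $\omega'(y_j)$ factor by factor.

### B. One cluster

Fix $i$ and sequences $\rho\ge2$ and $R\ge2\rho$. Suppose that each node $j$ is either *near*, meaning $\rho_{ij}\le\rho$, or *far*, meaning $\rho_{ij},\rho_{ji}\ge R$. Let $n$ be the number of near nodes.

In this subsection write $X=(y-y_i)/\mu_i$ and $L=L_i$, and let $X_j$ be the value of $X$ at $y_j$. Put

$$\psi=\prod_{j\text{ far}}\Big(1-\frac X{X_j}\Big),\qquad\sigma=X\prod_{j\text{ near},\,j\ne i}\Big(1-\frac X{X_j}\Big),\qquad G=\frac\psi{\mu_i}.$$

Then $\omega=\pm\sigma G$ and $U_i=\pm(\sigma/X)G$. The coefficients of $\sigma$ are bounded, and its leading coefficient has modulus at least $\rho^{-m}$.

For $r<n$, the polynomial $X^rG$ has degree less than $m$ and vanishes at the far nodes. So (33) and (34) give the first bound below. The second follows from the first and $\omega=\pm\sigma G$:

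$$\|X^rG\|+\|LX^rG\|\le\rho^C\quad(r<n),\qquad\|X^nG\|\le\rho^C.\tag{35}$$

We claim that, for $0\le a\le1$,

$$\big|E[L^{-a}G^2]-\langle L^{1-a}G,\ell^{-1}\rangle\big|\le\rho^C\,\frac{1+M(a)}R.\tag{36}$$

If there are no far nodes, then $G=1/\mu_i$ and the left side is zero.

In general, divide $\psi-1=\sigma f+e$ with $\deg e<n$. The coefficients of $\psi-1$ are $O(1/R)$, so those of $f$ and $e$ are at most $\rho^C/R$. Since $G^2-G/\mu_i=(\pm\omega f+eG)/\mu_i$, the difference in (36) equals

$$\pm\langle\omega,\ L^{-a}f/\mu_i\rangle+\langle L^{1-a}eG,\ \ell^{-1}\rangle.$$

The second term is at most $\rho^C/R$ in modulus, by (35) and interpolation. For the first term, (33) gives

$$\|L^{-a}f/\mu_i\|\le M(a)\sum_j(\mu_j/\mu_i)^{1-a}|f(X_j)|.$$

Each near node contributes at most $\rho^C/R$ to the sum. At a far node, $f(X_j)=-(1+e(X_j))/\sigma(X_j)$, so $|f(X_j)|\le\rho^C/\rho_{ij}$. Its contribution is at most $\rho^C\rho_{ji}^{a-1}\rho_{ij}^{-a}\le\rho^C/R$. This proves (36).

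Suppose now that, for some $a\in(0,1]$, the left side of (36) is at most $\rho^C$. Then $\|L^{-a/2}G\|\le\rho^C$ by (35). For $1\le r<n$ and $a'>0$, the Cauchy–Schwarz inequality gives

$$\|L^{-a'/2}X^rG\|^2\le\|L^{-a'}X^{r-1}G\|\,\|X^{r+1}G\|.$$

Induction on $r$, followed by interpolation, bounds $\|L^{-a/2^m}X^rG\|$ by $\rho^C$ for all $r<n$. Therefore

$$\|L_i^{-a/2^m}U_i\|\le\rho^C.\tag{37}$$

### C. Descent through the scales

List the numbers $\max(2,\rho_{ij})$, for all $i$ and $j$, as $2=\varrho_0\le\varrho_1\le\dots\le\varrho_t$. We prove by downward induction on $r$ that

$$M(a)\le\varrho_r^C\quad\text{for some }a>0\text{ and some }C.$$

For $r=t$, take $\rho=\varrho_t$. There are no far nodes, so (37) applies to every $i$.

For the inductive step, put $\rho=\varrho_r$ and $R=\varrho_{r+1}$. If $R\le\rho^C$ for some $C$, there is nothing to prove. Otherwise $R$ exceeds every fixed power of $\rho$.

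In that case, a node with $\rho_{ij}>\rho$ has $\rho_{ij}\ge R$. It also has $\rho_{ji}\ge R$, since $\rho_{ji}\le\rho$ would imply $\rho_{ij}\le\rho^C$ by (34). So every node is near or far, for every $i$.

The inductive hypothesis gives $M(a)\le R^C$, while $M(0)=O(1)$. By interpolation, $M(a)\le CR$ after decreasing $a$. The right side of (36) is then at most $\rho^C$, and (37) completes the step.

At $r=0$ we obtain $\alpha\in(0,1)$ such that $M(a)=O(1)$ for $0\le a\le\alpha$.

### D. Choice of B

Given a well $w$, choose $i$ such that $\zeta_i$ is a root of $Q_w(X_w)$. Then $\mu_i\asymp\eta_i\asymp\lambda_w$.

Declare a node near if $\rho_{ij}$ is bounded. By (34), both $\rho_{ij}$ and $\rho_{ji}$ tend to infinity for all other nodes. So (36) applies with constant $\rho$ and $R\to\infty$. It gives (24) for $B=\psi/\lambda_w$.

For near nodes, $\mu_j\asymp\eta_j\asymp\lambda_w$ and $|\zeta_j-x_w|=O(\lambda_w)$. Hence (32) and (33) give $|B|\le C|q|/(1+|X_w|)$ on $J$. Together with (22), this shows that $B-\chi_w=o(|q|)$ at points outside the well. At points in the well, both $\lambda_wB$ and $\lambda_w\chi_w$ tend to $1$, while $\lambda_w|q|$ is bounded below. So $B-\chi_w=o(|q|)$ there as well. □
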